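\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Exact local tests for size-independent detectability of modular Lipschitz networks with additive process noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize when all networks assembled from a finite library of nonlinear discrete-time subsystems are exponentially incrementally input/output-to-state stable (i-IOSS) with common constants. The subsystems are globally Lipschitz and have additive process noise. For fixed wirings, this property is equivalent to one finite-horizon dissipation inequality per subsystem type. For arbitrarily time-varying wirings, it is equivalent to each of the following, without loss of decay rate: a small-gain condition on sign-indefinite local storage functions, the existence of a Lyapunov function that is a maximum of finitely many sums of local terms, and a nonlinear Hautus test. No fixed number of sums suffices for all libraries. For linear libraries in which each port has a unique counterpart, both cases reduce to exact parameter-dependent linear matrix inequalities on single subsystems. For a train with nonlinear damping, two sums always suffice, whereas one sum does not if the damping is strong.
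\end{abstract}

\section{INTRODUCTION}
Trains, vehicle fleets, and modular plants consist of many copies of a few components, whose number and arrangement are often unknown at the design stage. State estimation for such systems calls for a detectability guarantee that holds for every assembly and can be checked on the components alone. The standard notion of nonlinear detectability is incremental input/output-to-state stability (i-IOSS) \cite{sontag}, \cite{allan}. Its exponential Lyapunov form underlies the stability theory of moving horizon estimation \cite{schiller}.

Gatke, Schiller, and M\"uller \cite{gatke} showed that a network is exponentially i-IOSS if its subsystems are and a small-gain condition holds. Their Lyapunov function is a weighted sum of positive definite local functions. They obtain these from linear matrix inequalities (LMIs), finitely many of which can cover networks of every size. Their conditions are only sufficient. The same is true of the stability criteria based on interconnected dissipative systems \cite{willems}, including those for switching interconnections \cite{jang}, and of the small-gain theorem for infinite networks in \cite{kawan}. When such a test fails, it is unclear whether the networks or the test are at fault.

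The available converse results answer different questions. Finite-step small-gain conditions are nonconservative \cite{geiselhart}, but they are posed along solutions of the overall system. In \cite{jokic}, local dissipation inequalities are derived for acyclic linear networks that are already known to have an additive quadratic Lyapunov function. The necessity results in \cite{shamma}, \cite{khong} require robustness against a whole class of uncertain operators. We are not aware of a necessary and sufficient condition for size-independent i-IOSS that is posed on single subsystems.

In this work, we give such conditions for finite libraries of globally Lipschitz subsystems with additive process noise. Theorem~\ref{th:fixed} treats the class of all fixed networks built from the library. Our main result, Theorem~\ref{th:main}, treats the class in which the wiring may also change arbitrarily in time. It states that the small-gain approach becomes exact once each subsystem carries several storage functions, which may be negative, and linked subsystems exchange supplies that cancel. The weighted sum of \cite{gatke} is then replaced by a maximum of finitely many sums. Neither the negative values nor the maximum can be avoided (Proposition~\ref{pr:many}). We also derive a nonlinear Hautus test (Theorem~\ref{th:hautus}) and, for linear libraries in which each port has a unique counterpart, exact LMI conditions (Theorem~\ref{th:lmi}).

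Section~\ref{sec:setup} describes the model. Sections~\ref{sec:traj} and~\ref{sec:lyap} contain the trajectory-based and the Lyapunov results, and Section~\ref{sec:verif} addresses verification. Section~\ref{sec:ex} revisits the train of \cite{gatke}, and Section~\ref{sec:con} concludes.

\subsection{Notation and preliminaries}
The integers in $[a,b]$ are denoted by $\mathbb{I}_{[a,b]}$, the Euclidean norm by $\|\cdot\|$, the spectral radius by $\rho(\cdot)$, and the all-ones vector by $\mathbf{1}$. Vector inequalities are componentwise, and $\prec$, $\succ$, $\succeq$ refer to definiteness. The increment of two signals $x,\tilde x$ is $\Delta x=x-\tilde x$. For a vector $\zeta=(\zeta_1,\tilde\zeta_1,\zeta_2,\tilde\zeta_2)$ with four blocks of equal size, let $|\zeta|_\Delta^2=\|\Delta\zeta_1\|^2+\|\Delta\zeta_2\|^2$. Any two such vectors satisfy
\begin{equation}
|\zeta|_\Delta^2\le 2|m|_\Delta^2+4\|\zeta-m\|^2. \label{eq:semi}
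\end{equation}

\section{SETUP}\label{sec:setup}
A \emph{library} is a finite set of subsystem types. Type $a$ has a finite set $\mathcal P_a$ of \emph{ports}, and each port $p$ has a label $\ell(p)$ and a sign $\sigma(p)\in\{+1,-1\}$. A subsystem of type $a$ obeys
\begin{subequations}\label{eq:sub}
\begin{align}
x_{t+1}&=f_a(x_t,u_t,w_t,z_t)+v_t,\\
y_t&=h_a(x_t,u_t,w_t,z_t).
\end{align}
\end{subequations}
Here, $x_t\in\R^n$ is the state, $u_t$ is a known input from a nonempty set, $w_t\in\R^{q_a}$ and $v_t\in\R^n$ are disturbances, and $y_t$ is the output. The vector $z_t$ consists of one signal $z_{p,t}\in\R^n$ for each $p\in\mathcal P_a$.

A \emph{wiring} of a finite collection of subsystems is a partition of all their ports into pairs with equal label and opposite sign, called \emph{links}. The signal at a port is the state of the subsystem at the other end of its link. Loops, parallel links, and disconnected graphs are admitted. A \emph{network} is a finite collection of subsystems, the same at all times, together with a wiring for each time $t$. It is \emph{fixed} if the wiring does not depend on $t$. The type of subsystem $i$ is $a(i)$.

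A system as in \cite{gatke} with additive process noise defines a library with one type per subsystem and one label per coupled pair, after the states are padded to a common dimension. The fixed networks of this library are the finite covers of the coupling graph.

\begin{assumption}\label{as:lip}
Some network contains every type. Moreover, there is $L_0>0$ such that for all types and all pairs of arguments with the same $u$,
\[
\|\Delta f_a\|^2+\|\Delta h_a\|^2\le L_0(\|\Delta x\|^2+\|\Delta w\|^2+\|\Delta z\|^2).
\]
\end{assumption}

We always compare two solutions with the same inputs and the same wirings. For such a pair, let
\begin{align*}
E_t&=\textstyle\sum_i\|\Delta x^{(i)}_t\|^2,\\
D_t&=\textstyle\sum_i\big(\|\Delta w^{(i)}_t\|^2+\|\Delta v^{(i)}_t\|^2+\|\Delta y^{(i)}_t\|^2\big).
\end{align*}
With $L=2+2L_0(1+\max_a|\mathcal P_a|)$, every network satisfies
\begin{equation}
E_{t+1}\le L(E_t+D_t).\label{eq:lip}
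\end{equation}

\begin{definition}[uniform exponential i-IOSS]
A class of networks is uniformly exponentially i-IOSS with rate $\eta\in(0,1)$ if there is $c>0$ such that
\begin{equation}
E_t\le c\Big(\eta^tE_0+\sum_{k=0}^{t-1}\eta^{t-1-k}D_k\Big)\label{eq:ioss}
\end{equation}
for all networks in the class, all solution pairs, and all $t\ge0$.
\end{definition}

Up to a change of rate, this is \cite[Def.~1]{gatke} with constants independent of the network. One direction follows by taking square roots, and the other by the Cauchy--Schwarz inequality.

Our conditions refer to isolated subsystems. A \emph{segment} $\tau$ of type $a$ and length $H$ is a pair of solutions of (\ref{eq:sub}) over $H$ steps with the same input. The initial states, disturbances, and port signals are arbitrary. We associate with it
\begin{gather*}
e=\Delta x_0,\qquad e^+=\Delta x_H,\\
d=\textstyle\sum_{t=0}^{H-1}(\|\Delta w_t\|^2+\|\Delta v_t\|^2+\|\Delta y_t\|^2).
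\end{gather*}
Stacking signals over $\mathbb{I}_{[0,H-1]}$, we set $\zeta_p=(x,\tilde x,z_p,\tilde z_p)$ if $\sigma(p)=+1$, and $\zeta_p=(z_p,\tilde z_p,x,\tilde x)$ otherwise.

\begin{definition}[storage function and supply]
A storage function is a continuous function $V:\R^n\to\R$, of any sign, with $|V(e)|\le C\|e\|^2$ for some $C$. A supply $s$ consists of one continuous function $s_\ell:\R^{4nH}\to\R$ per label, with $|s_\ell(\zeta)|\le C|\zeta|_\Delta^2$ for some $C$. Its value on a segment is
\[
s(\tau)=\textstyle\sum_{p\in\mathcal P_a}\sigma(p)\,s_{\ell(p)}(\zeta_p).
\]
\end{definition}

The two ports of a link have the same $\zeta_p$. Hence, over any $H$ steps with constant wiring, the segments $\tau_i$ of the subsystems of a network satisfy
\begin{equation}
\textstyle\sum_i s(\tau_i)=0.\label{eq:neutral}
\end{equation}
This is neutrality in the sense of \cite{willems}. Storage functions without a sign constraint are familiar from cyclo-dissipativity \cite{hill}.

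\section{NONLINEAR DETECTABILITY OF ALL ASSEMBLED NETWORKS}

\subsection{Exponential i-IOSS property}\label{sec:traj}
We first show that a finite-horizon estimate that holds for all networks splits into local inequalities.

\begin{lemma}\label{le:split}
Let Assumption~\ref{as:lip} hold, let $H,J\ge1$ be integers, and let $\alpha,c>0$. Suppose that
\begin{equation}
E_{JH}\le\alpha E_0+c\textstyle\sum_{t=0}^{JH-1}D_t\label{eq:finite}
\end{equation}
for every network whose wiring is constant on each block $\mathbb{I}_{[jH,(j+1)H-1]}$, $0\le j<J$. Then there are $\gamma>0$, supplies $s^0,\dots,s^{J-1}$, and storage functions $V_a^0,\dots,V_a^J$ with $V^0_a(e)=\alpha\|e\|^2$ and $V^J_a(e)=\|e\|^2$, such that
\begin{equation}
V_a^{j+1}(e^+)\le V_a^j(e)+\gamma d+s^j(\tau)\label{eq:chain}
\end{equation}
for $0\le j<J$, all types $a$, and all segments of type $a$ and length $H$.
\end{lemma}

If the local inequalities are infeasible, convex duality yields finite lists of segments that almost fit together. We assemble these into a network that violates (\ref{eq:finite}). Building finite graphs from rational solutions of matching equations is an idea used in \cite{bowen}.

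\begin{proof}
\emph{Step 1: duality.} Let $\gamma_0=3c(1+4L_0)$. A \emph{marked segment} is a segment together with an arbitrary mark $m_p\in\R^{4nH}$ at each port. The marks will give continuity in Step~4. Put $b=d+4\sum_p\|\zeta_p-m_p\|^2$.

Let $\mathcal K$ be the set of all tuples of functions $V_a^j$ ($0<j<J$) and $s^j_\ell$ ($0\le j<J$), continuous or not, with
\[
|V_a^j(e)|\le\gamma_0\|e\|^2,\qquad |s^j_\ell(m)|\le\gamma_0|m|_\Delta^2 .
\]
With $V_a^0$ and $V_a^J$ as in the statement, we claim that some element of $\mathcal K$ satisfies
\begin{equation}
V_a^{j+1}(e^+)-V_a^j(e)-\sum_p\sigma(p)s^j_{\ell(p)}(m_p)-\gamma_0b\le0\label{eq:marked}
\end{equation}
for all $j$ and all marked segments.

Suppose not. The set $\mathcal K$ is a product of compact intervals, and each inequality involves finitely many coordinates. By Tychonoff's theorem, finitely many of the inequalities are already inconsistent on $\mathcal K$. The vectors of their left-hand sides form a compact convex set disjoint from the nonpositive orthant. By strict separation, a nonnegative combination of these left-hand sides has a positive minimum on $\mathcal K$. We may perturb the weights to rational numbers and scale them to integers.

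Repeating each marked segment according to its weight gives finite lists $\mathcal T_0,\dots,\mathcal T_{J-1}$, one for each index $j$. Minimizing over $\mathcal K$ coordinate by coordinate yields
\begin{equation}
\sum_{\mathcal T_{J-1}}\|e^+\|^2-\alpha\sum_{\mathcal T_0}\|e\|^2>\gamma_0(K_1+K_2+K_3).\label{eq:witness}
\end{equation}
Here, $K_3$ is the sum of $b$ over all lists, and
\[
K_1=\sum_{0<j<J}\sum_{a,g}|\nu_{j,a,g}|\,\|g\|^2,\quad
K_2=\sum_{j,\ell,m}|\nu'_{j,\ell,m}|\,|m|_\Delta^2 .
\]
The integer $\nu_{j,a,g}$ is the number of type-$a$ segments in $\mathcal T_{j-1}$ with $e^+=g$, minus the number in $\mathcal T_j$ with $e=g$. The integer $\nu'_{j,\ell,m}$ is the sum of the signs of all ports in $\mathcal T_j$ with label $\ell$ and mark $m$.

\emph{Step 2: assembling a network.} Take the subsystems of many copies of a network containing every type. The number of copies should exceed the total number of segments and ports in the lists. In block $j$, each segment of $\mathcal T_j$ is assigned to its own subsystem of the same type. These subsystems are \emph{active}, and the others are \emph{idle}.

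For $j=0$, the assignment is arbitrary. For $j>0$, we give as many segments as possible to subsystems whose previous segment ended with the required initial increment. The remaining segments go to subsystems that were idle in block $j-1$.

During the block, an active subsystem takes the states, the input, and the disturbances $w,\tilde w$ of its segment. An idle subsystem has $x=\tilde x$, $w=\tilde w=0$, and any input. At time $JH$, the subsystems active in the last block take the final states of their segments, and all other states are zero. Thus, the left-hand side of (\ref{eq:witness}) equals $E_{JH}-\alpha E_0$.

The wiring in block $j$ is chosen as follows. Link as many ports of active subsystems as possible in pairs with equal label, equal mark, and opposite sign. Call the other ports of active subsystems \emph{unmatched}. The sum of $|m_p|^2_\Delta$ over the unmatched ports of all blocks is $K_2$. Link each unmatched port $p$ to a suitable port of an idle subsystem, using a different subsystem each time, and let both states of that subsystem follow the signal $z_p$ prescribed by the segment. All other idle states are zero. The ports that are still free belong to idle subsystems. For each label, they contain equally many of either sign, so the wiring can be completed.

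Finally, define $v_t=x_{t+1}-f_a(x_t,u_t,w_t,z_t)$ with the actual port signals, and define $\tilde v_t$ likewise. We have constructed two solutions of a network.

\emph{Step 3: the cost of the mismatch.} Let $\epsilon^{(i)}_t$ be the actual increment of $(f_a,h_a)$ at subsystem $i$ minus the increment prescribed by its segment. For idle subsystems, all prescribed increments are taken to be zero. At an active subsystem, $\|\epsilon_t^{(i)}\|^2$ is at most $2L_0$ times the squared deviation of $(z_t,\tilde z_t)$ from its prescribed value.

For a matched pair $p,p'$ with mark $m$, these squared deviations add up, over both ports and the block, to
\[
\|\zeta_p-\zeta_{p'}\|^2\le2\|\zeta_p-m\|^2+2\|\zeta_{p'}-m\|^2 .
\]
At an unmatched port, they add up to $\|\Delta z_p\|^2$. The idle partner of this port sees only one nonzero increment, namely that of the active subsystem, and contributes at most $L_0\|\Delta x\|^2$. An unmatched port therefore contributes at most $2L_0|\zeta_p|_\Delta^2$ in total. The other idle subsystems contribute nothing. By (\ref{eq:semi}),
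\begin{align*}
\textstyle\sum_{i,t}\|\epsilon_t^{(i)}\|^2&\le4L_0K_2+8L_0\textstyle\sum\|\zeta_p-m_p\|^2\\
&\le4L_0(K_2+K_3).
\end{align*}

The actual $\Delta w$ is as prescribed. The actual $\Delta v$ and $\Delta y$ differ from their prescribed values by the components of $\epsilon$, up to sign. At the passage to the next block, $\Delta v$ contains in addition the jump from the old $e^+$ to the new $e$. By the choice of the assignment, the squared jumps sum to $K_1$. Consequently,
\[
\textstyle\sum_{t<JH}D_t\le3\big(K_3+K_1+4L_0(K_2+K_3)\big).
\]
Now (\ref{eq:finite}) gives $E_{JH}-\alpha E_0\le\gamma_0(K_1+K_2+K_3)$. This contradicts (\ref{eq:witness}) and proves the claim.

\emph{Step 4: continuity.} For a solution of (\ref{eq:marked}), define
\begin{align*}
\hat s^j_\ell(\zeta)&=\inf_m\big(s^j_\ell(m)+4\gamma_0\|\zeta-m\|^2\big),\\
\hat V^j_a(e)&=\sup_g\big(V^j_a(e+g)-2\gamma_0\|g\|^2\big),\quad 0<j<J,
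\end{align*}
and leave $V_a^0$, $V_a^J$ unchanged. We have $-2\gamma_0|\zeta|_\Delta^2\le\hat s^j_\ell(\zeta)\le s^j_\ell(\zeta)$ by (\ref{eq:semi}), and $V^j_a(e)\le\hat V^j_a(e)\le2\gamma_0\|e\|^2$ for $0<j<J$. Up to a quadratic term, the new functions are finite and concave or convex. Hence, they are continuous.

In (\ref{eq:marked}), choose $m_p=\zeta_p$ at the negative ports and optimize over the marks at the positive ports. This gives
\[
V_a^{j+1}(e^+)\le \hat V_a^j(e)+\gamma_0d+\hat s^j(\tau).
\]
Adding $g$ to $v_{H-1}$ replaces $e^+$ by $e^++g$ and $d$ by at most $2d+2\|g\|^2$. It changes neither $e$ nor any $\zeta_p$. Taking the supremum over $g$, we obtain (\ref{eq:chain}) for $\hat V$ and $\hat s$ with $\gamma=2\gamma_0$.
\end{proof}

\begin{theorem}[fixed wirings]\label{th:fixed}
Let Assumption~\ref{as:lip} hold. The class of all fixed networks is uniformly exponentially i-IOSS if and only if there are $H\ge1$, $\gamma>0$, and a supply $s$ such that every segment of length $H$ satisfies
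\begin{equation}
\|e^+\|^2\le\tfrac12\|e\|^2+\gamma d+s(\tau).\label{eq:fixed}
\end{equation}
\end{theorem}

\begin{proof}
If (\ref{eq:ioss}) holds, choose $H$ with $c\eta^H\le1/2$ and apply Lemma~\ref{le:split} with $J=1$ and $\alpha=1/2$. Conversely, (\ref{eq:fixed}) and (\ref{eq:neutral}) give $E_{t+H}\le E_t/2+\gamma\sum_{k=t}^{t+H-1}D_k$. We iterate this inequality and use (\ref{eq:lip}) for the fewer than $H$ remaining steps. This yields (\ref{eq:ioss}) with $\eta=2^{-1/H}$.
\end{proof}

\begin{remark}
The covers of a tree are disjoint copies of it. For the library of an acyclic system, (\ref{eq:fixed}) therefore characterizes exponential i-IOSS of that system itself. The test is also exact for chains of arbitrary length with one label, a head type, a tail type, and finitely many two-port middle types. Such a library produces rings as well, but these impose no further condition. Indeed, repeat a solution pair of a ring $k$ times along a chain, keep the head and tail at zero, and adjust $v,\tilde v$ at the two ends. Then $E_t$ and $D_t$ are $k$ times their values on the ring, up to terms bounded in $k$. Letting $k\to\infty$ transfers (\ref{eq:ioss}) to the ring.
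\end{remark}

\subsection{Lyapunov characterization}\label{sec:lyap}
An inequality for segments of length one, as used in Lyapunov-based small-gain theorems, remains valid when the wiring changes between steps. Such inequalities can therefore only certify properties that survive rewiring. We now show that this is their only limitation.

\begin{theorem}[exact small-gain theorem]\label{th:main}
Let Assumption~\ref{as:lip} hold and let $\theta\in(0,1]$. The following statements are equivalent.

(a) The class of all networks, with arbitrarily time-varying wiring, is uniformly exponentially i-IOSS with some rate $\eta<\theta$.

(b) There are $J\ge1$, $\gamma>0$, a vector $s$ of $J$ supplies, vectors $V_a$ of $J$ storage functions with first entry $\|e\|^2$, and a nonnegative matrix $\Gamma\in\R^{J\times J}$ with $\rho(\Gamma)<\theta$, such that every segment of length one and type $a$ satisfies
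\begin{equation}
V_a(e^+)\le\Gamma V_a(e)+\gamma d\,\mathbf 1+s(\tau).\label{eq:sg}
\end{equation}

(c) There are $J\ge1$, $\gamma>0$, $\lambda\in(0,\theta)$, and storage functions $V_a^1,\dots,V_a^J$ such that
\begin{equation}
V_\Sigma(\Delta x)=\max_{j\in\mathbb{I}_{[1,J]}}\sum_iV^j_{a(i)}(\Delta x^{(i)})\label{eq:max}
\end{equation}
satisfies, in every network,
\begin{subequations}\label{eq:lyap}
\begin{gather}
E_t\le V_\Sigma(\Delta x_t)\le\gamma E_t,\label{eq:lyapa}\\
V_\Sigma(\Delta x_{t+1})\le\lambda V_\Sigma(\Delta x_t)+\gamma D_t.\label{eq:lyapb}
\end{gather}
\end{subequations}

In (b), $\Gamma$ can be chosen as a multiple of a cyclic permutation matrix.
\end{theorem}

The passage from (b) to (c) follows the comparison principle for vector Lyapunov functions \cite{bellman}; see \cite{ahmadi} for related constructions for switched systems. The essential implication is the one from (a) to (b).

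\begin{proof}
(a)$\Rightarrow$(b). Choose $\lambda\in(\eta,\theta)$ and $J$ with $c\eta^J\le\lambda^J$. Apply Lemma~\ref{le:split} with $H=1$ and $\alpha=\lambda^J$, and set $U_a^j=\lambda^{j-J}V_a^j$. Then $U_a^0=U_a^J=\|\cdot\|^2$, and (\ref{eq:chain}) becomes
\[
U_a^{j+1}(e^+)\le\lambda U_a^j(e)+\lambda^{j+1-J}\big(\gamma d+s^j(\tau)\big).
\]
Hence, $(U_a^0,\dots,U_a^{J-1})$ satisfies (\ref{eq:sg}) with a larger $\gamma$ and rescaled supplies, where $\Gamma$ is $\lambda$ times a cyclic permutation matrix.

(b)$\Rightarrow$(c). Choose $\lambda\in(\rho(\Gamma),\theta)$. By the Neumann series, $\mu=(\lambda I-\Gamma)^{-1}\mathbf 1$ has positive entries, and $\Gamma\mu\le\lambda\mu$. Rescale $\mu$ so that $\mu_1=1$. Let $W_t=\sum_iV_{a(i)}(\Delta x_t^{(i)})\in\R^J$, and let $V_\Sigma(\Delta x_t)=\max_jW_{t,j}/\mu_j$. This function has the form (\ref{eq:max}). It satisfies (\ref{eq:lyapa}) for a suitable constant, since $W_{t,1}=E_t$ and storage functions are quadratically bounded. From (\ref{eq:sg}), (\ref{eq:neutral}), and $W_t\le V_\Sigma(\Delta x_t)\mu$, we obtain
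\[
W_{t+1}\le\Gamma W_t+\gamma D_t\mathbf 1\le\lambda V_\Sigma(\Delta x_t)\mu+\gamma D_t\mathbf 1 .
\]
This gives (\ref{eq:lyapb}) after enlarging $\gamma$.

(c)$\Rightarrow$(a). Iterate (\ref{eq:lyapb}) and use (\ref{eq:lyapa}).
\end{proof}

\begin{remark}
Since $\theta$ is arbitrary, the infimum of $\rho(\Gamma)$ in (b) equals the infimum of the rates in (a). For given $\Gamma$, condition (\ref{eq:sg}) is linear in the unknowns and involves one subsystem at a time. The function (\ref{eq:max}) is an i-IOSS Lyapunov function of the kind used in \cite{schiller}, with constants independent of size and wiring.
\end{remark}

\begin{remark}
The hypotheses of \cite[Thm.~2]{gatke} imply (a) with $\theta=1$ for the associated library. Indeed, in every wiring, a subsystem has exactly one neighbor of each adjacent type, so the weighted sum constructed there decreases in every network. Under Assumption~\ref{as:lip}, condition (b) therefore covers every system of the form (\ref{eq:sub}) that is covered by that theorem.
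\end{remark}

If all storage functions in (b) were nonnegative, a positive row vector $\pi$ with $\pi\Gamma\le\lambda\pi$ would give (c) with a single sum. The next result shows that this cannot be achieved in general, and that the number of sums cannot be bounded.

\begin{proposition}\label{pr:many}
For every $N\ge2$, there is a library of $N$ types with $n=1$ that satisfies Assumption~\ref{as:lip} and (a), but for which (b) and (c) require $J\ge N$.
\end{proposition}

\begin{proof}
Each type $k<N$ has a positive port with label $k$. Each type $l$ has a negative port with label $k$ for every $k<l$, and we denote its signal by $z_k$. A wiring exists if there is one subsystem of type $N$ and, for each $k<N$, there are as many of type $k$ as of all higher types together.

Type $1$ has $f=x$ and $h=0$. Type $l\ge2$ has the input $u\in\mathbb{I}_{[1,l-1]}$ and $f=x+z_u$. Its output is $(z_k)_{k<l}$ with the entry $z_u$ replaced by zero. Type $N$ also measures its own state.

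Let $E^k_t$ be the part of $E_t$ due to type $k$. Then $E_t^N\le D_t$. The increment of a subsystem of type $k<N$ is received by a subsystem of higher type. There, it is either measured or equal to $\Delta x_{t+1}-\Delta x_t-\Delta v_t$. Hence,
\[
E_t^k\le3\textstyle\sum_{l>k}(E_t^l+E_{t+1}^l)+3D_t .
\]
Backward induction gives $E_t\le C(D_t+\dots+D_{t+N-1})$ with $C$ depending only on $N$. By (\ref{eq:lip}), $E_{t+N}$ obeys a bound of the same form. Using (\ref{eq:lip}) for the first $N$ steps as well, we obtain (a) for every $\theta$.

Now let (c) hold. In a network containing every type, select one subsystem $i_k$ of each type $k$. Let $\chi_k$ be the state that equals one at $i_k$ and zero elsewhere. For $k<l$, link $i_k$ to $i_l$ and apply the input $k$ at $i_l$. Without disturbances, $x_0=\chi_k$ and $\tilde x_0=0$ give $D_0=0$ and $\Delta x_1=\chi_k+\chi_l$. Thus, $V_\Sigma(\chi_k+\chi_l)<V_\Sigma(\chi_k)$. If one index $j$ attained the maximum in (\ref{eq:max}) at both $\chi_k$ and $\chi_l$, we would have $V_\Sigma(\chi_k+\chi_l)\ge V_\Sigma(\chi_k)+V_\Sigma(\chi_l)$, a contradiction. Therefore, $J\ge N$. The same bound applies to (b), which implies (c) with the same $J$.
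\end{proof}

\subsection{Verification}\label{sec:verif}
The unknown integer $J$ can be traded for a real parameter in a known compact interval. A single storage function per type is then enough for each parameter value.

\begin{theorem}[nonlinear Hautus test]\label{th:hautus}
Let Assumption~\ref{as:lip} hold and let $\theta\in(0,1]$. Statement (a) of Theorem~\ref{th:main} holds if and only if, for every $r\in[\theta,2L]$, there are storage functions $U_a$, a supply $s$, and $\gamma>0$ such that every segment of length one and type $a$ satisfies
\begin{equation}
r^{-1}U_a(e^+)-U_a(e)\le-\|e\|^2+\gamma d+s(\tau).\label{eq:hautus}
\end{equation}
In that case, (\ref{eq:hautus}) is solvable for every $r\ge\theta$.
\end{theorem}

For a single linear system, (\ref{eq:hautus}) excludes unobservable eigenvalues of modulus $\sqrt r$, which explains the name \cite{hautus}. One value of $r$ does not exclude faster growth. As with the dichotomy spectrum \cite{sacker}, all growth rates have to be considered together. The following lemma does this with a Carleman-type weight whose rate varies slowly.

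\begin{lemma}\label{le:rates}
Let $0<\eta<1\le L$ and $G\ge1$. Suppose that nonnegative sequences $E_t,D_t$ satisfy (\ref{eq:lip}) and
\begin{equation}
\sum_{t=k}^{l-1}\frac{E_t}{r^t}\le G\Big(\frac{E_k}{r^k}+\frac{E_l}{r^l}+\sum_{t=k}^{l-1}\frac{D_t}{r^t}\Big)\label{eq:window}
\end{equation}
for all $0\le k<l$ and $r\in[\eta,2L]$. Then (\ref{eq:ioss}) holds with $c$ depending only on $\eta$, $L$, and $G$.
\end{lemma}

\begin{proof}
Let $q=2L/\eta$. Choose positive integers $K,N$ with
\[
\big(1+\tfrac1{2G}\big)^K>2(2K+1),\qquad q^{K^2/N}\le2 .
\]
Fix a final time $T$. Define $\psi_0=1$ and $\psi_{t+1}=\psi_t/r_t$, where
\[
r_t=2L\,q^{-\min\{1,\;\max\{0,\,T-K-t\}/N\}} .
\]
Thus, $r_t=\eta$ for $t\le T-K-N$ and $r_t=2L$ for $t\ge T-K$. Consecutive rates differ by a factor of at most $q^{1/N}$. For $t\le T$,
\begin{equation}
q^{-K-N}\eta^{-t}\le\psi_t\le\eta^{-t}.\label{eq:psi}
\end{equation}
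Let $\Theta=\sum_{t<T}\psi_tD_t$, and let $Y$ be the maximum of $\psi_tE_t$ on $\mathbb{I}_{[0,T]}$, attained at $t^*$. We distinguish three cases.

If $t^*\le K$, then (\ref{eq:lip}) gives $Y\le q^K(E_0+\Theta)$.

If $t^*>\max\{K,T-K\}$, then $r_{t^*-1}=2L$. By (\ref{eq:lip}), $Y\le(Y+\Theta)/2$, so $Y\le\Theta$.

If $K<t^*\le T-K$, put $r=r_{t^*}$ and $\phi_t=\psi_{t^*}r^{t^*-t}$. For $|t-t^*|\le K$, the ratio $\phi_t/\psi_t$ is a product of at most $K$ factors, each at most $q^{K/N}$. Hence, $\phi_t\le2\psi_t$. Let $Z_k=\sum_{|t-t^*|<k}\phi_tE_t$. Then $Z_k\ge Z_1=Y$ and $Z_{K+1}\le2(2K+1)Y$. Applying (\ref{eq:window}) between $t^*-k$ and $t^*+k$ gives
\[
Z_k\le G(Z_{k+1}-Z_k+2\Theta),\qquad 1\le k\le K .
\]
If $Y>4G\Theta$, this implies $Z_{k+1}\ge(1+\frac1{2G})Z_k$ for these $k$, contrary to the choice of $K$. Thus, $Y\le4G\Theta$.

In all cases, $\psi_TE_T\le(q^K+4G)(E_0+\Theta)$. Together with (\ref{eq:psi}), this proves (\ref{eq:ioss}) at time $T$.
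\end{proof}

\begin{proof}
(Theorem~\ref{th:hautus}.) Let (a) hold, take $V_a,\Gamma$ from (b), and let $r\ge\theta$. The first row $\pi$ of $(I-\Gamma/r)^{-1}$ is nonnegative, and $\pi\Gamma/r=\pi-(1,0,\dots,0)$. Multiplying (\ref{eq:sg}) by $\pi/r$ gives (\ref{eq:hautus}) with $U_a=\pi V_a$.

Conversely, fix $r\in[\theta,2L]$ and put $W_t=\sum_iU_{a(i)}(\Delta x^{(i)}_t)$. After enlarging $\gamma$, every network satisfies $|W_t|\le\gamma E_t$ and $W_{t+1}/r-W_t\le-E_t+\gamma D_t$. If $r'>0$ and $|1/r'-1/r|<1/(2\gamma L)$, then (\ref{eq:lip}) gives
\[
W_{t+1}/r'-W_t\le-\tfrac12E_t+(\gamma+\tfrac12)D_t .
\]
Multiplying by $(r')^{-t}$ and summing, we obtain (\ref{eq:window}) at $r'$ with $G=2\gamma+1$. Finitely many of these open sets of values $r'$ cover $[\theta,2L]$. They then also cover $[\eta,2L]$ for some $\eta\in(0,\theta)$. Lemma~\ref{le:rates} yields (a).
\end{proof}

For nonlinear subsystems, the conditions above are convex but infinite-dimensional. We now turn to a case in which they reduce exactly to LMIs.

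\begin{assumption}\label{as:lin}
The inputs range over vector spaces, and all $f_a,h_a$ are linear. Each label occurs on exactly two ports of the library, one of either sign.
\end{assumption}

The second requirement holds for the library associated with any given system. Let $\xi=(x,z)$, and write $f_a=A_a\xi$ and $h_a=C_a\xi$ for $u=0$, $w=0$. Define $\Pi_a\xi=x$. Let $\Pi_p\xi=(x,z_p)$ at positive ports and $\Pi_p\xi=(z_p,x)$ at negative ports. For $2n\times2n$ matrices $S_\ell$, put
\[
\mathcal S_a=\textstyle\sum_{p\in\mathcal P_a}\sigma(p)\,\Pi_p^TS_{\ell(p)}\Pi_p .
\]

\begin{theorem}[exact LMI conditions]\label{th:lmi}
Let Assumptions~\ref{as:lip} and~\ref{as:lin} hold.

(i) The class of all networks is uniformly exponentially i-IOSS if and only if, for every $r\ge1$, there are real symmetric $P_a,S_\ell$ such that, for all $a$,
\begin{equation}
\Pi_a^TP_a\Pi_a-r^{-1}A_a^TP_aA_a+C_a^TC_a+\mathcal S_a\succ0.\label{eq:lmi1}
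\end{equation}

(ii) The class of all fixed networks is uniformly exponentially i-IOSS if and only if, for every $\omega\in\mathbb C$ with $|\omega|\ge1$, there are Hermitian $S_\ell$ such that, for all $a$,
\begin{equation}
(\omega\Pi_a-A_a)^*(\omega\Pi_a-A_a)+C_a^TC_a+\mathcal S_a\succ0.\label{eq:lmi2}
\end{equation}
\end{theorem}

Local LMIs with cancelling quadratic supplies appear in \cite{langbort}. Here, their necessity requires no uncertain operators, because rewiring copies of the given subsystems is enough. This parallels the density of finite representations in the unitary dual of a free group \cite{lubotzky}, which we do not use.

\begin{proof}
\emph{Sufficiency in (i).} Multiply (\ref{eq:lmi1}) by a constant $\beta>0$ so that all left-hand sides are $\succeq2I$. Let $U_a(e)=\beta e^TP_ae$, and let $s_\ell$ be the quadratic form of $\beta S_\ell$ in $(\Delta\zeta_1,\Delta\zeta_2)$. For $\Delta w=0$ and $\Delta v=0$, we get (\ref{eq:hautus}) with $-2\|\Delta\xi\|^2$ in place of $-\|e\|^2$. By Young's inequality, the terms caused by the disturbances are at most $\|\Delta\xi\|^2$ plus a multiple of $d$. Theorem~\ref{th:hautus} with $\theta=1$ applies.

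\emph{Sufficiency in (ii).} Let $A_\Sigma,C_\Sigma$ be the state and output matrices of a fixed network. Summing (\ref{eq:lmi2}) over its subsystems gives
\begin{equation}
\varepsilon\|x\|^2\le\|(\omega I-A_\Sigma)x\|^2+\|C_\Sigma x\|^2\label{eq:pbh}
\end{equation}
for all complex $x$, with $\varepsilon>0$ independent of the network. The bound persists with $\varepsilon/4$ when $\omega$ moves by less than $\sqrt\varepsilon/2$. By compactness, one constant $\varepsilon$ works on an annulus $\eta\le|\omega|^2\le2L$ with $\eta\in(0,1)$.

Write $\Delta x_{t+1}=A_\Sigma\Delta x_t+g_t$. Both $\|g_t\|^2$ and $\|C_\Sigma\Delta x_t\|^2$ are bounded by a network-independent multiple of $D_t$. For $x=\sum_{t=k}^{l-1}\omega^{-t}\Delta x_t$, we have
\[
(\omega I-A_\Sigma)x=\omega^{1-k}\Delta x_k-\omega^{1-l}\Delta x_l+\sum_{t=k}^{l-1}\omega^{-t}g_t .
\]
Averaging (\ref{eq:pbh}) over the circle $|\omega|^2=r$ and using Parseval's identity gives (\ref{eq:window}) with a common $G$. Lemma~\ref{le:rates} applies.

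\emph{Necessity.} Suppose that (\ref{eq:lmi1}) or (\ref{eq:lmi2}) is infeasible for some parameter value. The terms without unknowns are positive semidefinite. The LMIs therefore remain infeasible if these terms are multiplied by an additional real unknown, common to all types. The tuples of left-hand sides then form a real linear space that misses the open cone of positive definite tuples. Hence, this space is orthogonal to a nonzero tuple of matrices $X_a\succeq0$.

Let $\xi_a=(x_a,z_a)$ be a centered Gaussian vector with covariance $X_a$, real in case (i) and circularly symmetric complex in case (ii). Orthogonality has three consequences:
\begin{itemize}
\item $C_a\xi_a=0$ almost surely.
\item If $p\in\mathcal P_a$ and $p'\in\mathcal P_{a'}$ are the two ports with a given label, then $\Pi_p\xi_a$ and $\Pi_{p'}\xi_{a'}$ have the same covariance, and thus the same law.
\item In case (i), $A_a\xi_a$ has the law of $\sqrt r\,x_a$. In case (ii), $A_a\xi_a=\omega x_a$ almost surely.
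\end{itemize}
Moreover, $\bar E=\sum_a\mathbb E\|x_a\|^2>0$. Otherwise, the second property would force all $z_a$ to vanish as well.

In case (i), suppose that the class is uniformly exponentially i-IOSS, so that (\ref{eq:hautus}) is solvable at $r$. For $\kappa>0$, apply it to $(x,z)=\kappa\xi_a$ and $(\tilde x,\tilde z)=0$, with zero inputs and disturbances. Take expectations and sum over $a$. The supplies cancel by the second property. The bounded function $\Phi(\kappa)=\kappa^{-2}\sum_a\mathbb E\,U_a(\kappa x_a)$ thus satisfies
\[
\Phi(\sqrt r\,\kappa)\le\Phi(\kappa)-\bar E\quad\text{for all }\kappa>0 .
\]
Iteration gives a contradiction.

In case (ii), uniform exponential i-IOSS gives (\ref{eq:fixed}). Apply it to $(x_t,z_t)=\operatorname{Re}(\omega^t\xi_a)$ and the zero solution. Again, the supplies cancel after taking expectations and summing over $a$. By circular symmetry, $\mathbb E\|x_t\|^2=\frac12|\omega|^{2t}\mathbb E\|x_a\|^2$. We obtain $|\omega|^{2H}\bar E\le\bar E/2$, which is impossible for $|\omega|\ge1$.
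\end{proof}

\begin{remark}
For rational data, both conditions of Theorem~\ref{th:lmi} are first-order sentences over the reals. Under Assumptions~\ref{as:lip} and~\ref{as:lin}, both detectability properties are therefore decidable \cite{tarski}, although they concern infinitely many networks.
\end{remark}

\section{EXAMPLE}\label{sec:ex}
We return to the train in \cite[Sec.~IV]{gatke}. The library has one label and three types: a first and a last carriage with one port each, and a middle carriage with two ports. With position $x_1$ and velocity $x_2$, the dynamics are
\begin{align*}
x_1^+&=x_1+\delta x_2+v_1,\qquad y=x_1+w,\\
x_2^+&=x_2+\frac{\delta}{m_c}\Big(u+\sum_p\big[k_c(z_{p,1}-x_1)\\
&\hspace{8em}+\varphi(z_{p,2}-x_2)\big]\Big)+v_2,
\end{align*}
where $\delta,m_c,k_c>0$. The damping law $\varphi$ is any globally Lipschitz function. For instance, it may agree with the cubic law of \cite{gatke} on a bounded operating range.

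\begin{proposition}\label{pr:train}
(i) For all parameter values, statement (c) of Theorem~\ref{th:main} holds with $\theta=1$, $J=2$, and $\lambda=1/2$.

(ii) Let $\varphi$ be differentiable at some $\nu$, and put $\kappa=\delta\varphi'(\nu)/m_c$. If $M\ge2$ and
\begin{equation}
2\kappa^2\cos\frac{\pi}{M+1}\ge1,\label{eq:threshold}
\end{equation}
then no function $\sum_iV_i(x^{(i)},\tilde x^{(i)})$ satisfies (\ref{eq:lyap}) with $\lambda<1$, even on the single fixed train with $M$ carriages.
\end{proposition}

\begin{proof}
(i) Let $R_t$ and $Q_t$ be the sums of the squared position and velocity increments, respectively. Define $V_\Sigma=\max\{W^1,W^2\}$ with
\[
W^1_t=R_t+Q_t,\qquad W^2_t=2L(Q_t-3L\delta^{-2}R_t).
\]
Then $E_t\le V_\Sigma\le2LE_t$. The output equation gives $R_t\le2D_t$, and (\ref{eq:lip}) gives $E_{t+1}\le L(Q_t+3D_t)$. The position update gives $\delta^2Q_t\le3R_{t+1}+9D_t$. With $\gamma=6L^2(1+3\delta^{-2})$, it follows that
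\[
W^1_{t+1}\le\tfrac12W_t^2+\gamma D_t,\qquad W^2_{t+1}\le\gamma D_t .
\]
This proves (\ref{eq:lyap}).

(ii) Suppose that such a function exists. It vanishes whenever $x=\tilde x$, so each $V_i(x,x)$ is constant and may be taken to be zero. Then $\|x-\tilde x\|^2\le V_i(x,\tilde x)\le\gamma\|x-\tilde x\|^2$. For $\varepsilon\ne0$, let
\[
F_i(\varepsilon)=\varepsilon^{-2}\sup_{\tilde x}V_i(\tilde x+(0,\varepsilon),\tilde x)\in[1,\gamma].
\]
Give carriage $i$ the increment $(0,\varepsilon)$ and all other carriages the increment zero. Choose the velocities so that $\tilde x_2^{(i)}-\tilde x_2^{(j)}=\nu$ for each neighbor $j$. With equal disturbances in both solutions, $D_0=0$, and each neighbor has the next increment $(0,\kappa_\varepsilon\varepsilon)$, where
\[
\kappa_\varepsilon=\frac{\delta}{m_c}\,\frac{\varphi(\nu+\varepsilon)-\varphi(\nu)}{\varepsilon}\to\kappa\ne0\quad(\varepsilon\to0).
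\]
The common disturbance $v=\tilde v$ can place the next states $\tilde x^{(j)}$ anywhere. For small $\varepsilon$, (\ref{eq:lyapb}) therefore yields
\[
\kappa_\varepsilon^2\textstyle\sum_{j:\,|j-i|=1}F_j(\kappa_\varepsilon\varepsilon)\le\lambda F_i(\varepsilon).
\]
Multiply by $\mu_i=\sin\frac{\pi i}{M+1}$ and sum over $i$. With $F=\sum_i\mu_iF_i$, we obtain
\[
2\kappa_\varepsilon^2\cos\tfrac{\pi}{M+1}\;F(\kappa_\varepsilon\varepsilon)\le\lambda F(\varepsilon).
\]
Let $\varepsilon\to0$ along a sequence on which $F$ tends to its lower limit at zero, which is positive and finite. This gives $2\kappa^2\cos\frac\pi{M+1}\le\lambda<1$, contrary to (\ref{eq:threshold}).
\end{proof}

The Lyapunov function produced by \cite[Thm.~2]{gatke} is, after scaling, a sum as in (ii). Under (\ref{eq:threshold}), the hypotheses of that theorem thus fail for every choice of local functions, quadratic or not. Nevertheless, by (i), the trains are exponentially i-IOSS with constants independent of their length, even if the carriages are rearranged at every step.

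\section{CONCLUSION}\label{sec:con}
For finite libraries of globally Lipschitz subsystems with additive process noise, we have shown that uniform exponential i-IOSS of all assembled networks is equivalent to inequalities on single subsystems. Fixed wirings lead to a finite-horizon dissipation inequality. Time-varying wirings lead to an exact small-gain theorem, a Lyapunov function given by a maximum of sums, and a Hautus test. For linear libraries in which each port has a unique counterpart, the conditions are parameter-dependent LMIs and are decidable. For nonlinear libraries, they remain infinite-dimensional, and their efficient approximation is left open. Our necessity proofs use the additive noise in an essential way and do not cover other disturbance models.

\end{document}
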